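\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hs}{\hat\sigma}
\newcommand{\ua}{\bar\alpha}

\title{Sequential Experiments with Auxiliary Information Arrivals:\\ An Elementary Proof of the Minimax Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A sequential experiment can often draw on observations that arrive for free while it runs. Gur and Momeni showed that the minimax regret of the resulting multi-armed bandit problem is governed by a log-sum-exp function of the arrival process, and that UCB1 attains this rate without knowing the process. We give an elementary proof of both bounds, in which every estimate concerns a fixed number of independent observations. The lower bound follows from Markov's inequality and the symmetry of the normal distribution, with no information theory. The upper bound follows from the sub-Gaussian tail bound and a geometric series, with no virtual time index and no maximal inequality, for every tuning constant $c>2$. As by-products, we correct the corresponding guarantee for Thompson sampling and strengthen the guarantee for auxiliary data with unknown linear mappings.
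\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In the classical multi-armed bandit (MAB) problem, the only way to learn about an action is to select it. Many experiments have a second source of data. A retailer that tests whether to recommend a new product, for instance, also sees the behavior of visitors who find that product on their own. Such observations cost nothing, but the retailer does not control their number or their timing.

\citet{GM22}, henceforth GM, determined what these observations are worth. Suppose that $H_{k,t}$ of them have arrived on arm $k$ by period $t$. Their main theorem consists of a lower bound for every policy and an upper bound for UCB1, both of the form
\[
\sum_{k=1}^K\log\Big(\sum_{t=1}^T e^{-bH_{k,t}}\Big)
\]
with suitable constants $b>0$ (GM, Theorems 1 and 2 and Remark 1).\footnote{Theorem numbers, and all comments on statements and proofs in GM, refer to the arXiv version.}

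The technical obstacle in both bounds is that the number of rewards collected from an arm depends on the rewards themselves. For the lower bound, GM handle this with the Kullback--Leibler (KL) chain rule for adaptive experiments, followed by the Bretagnolle--Huber inequality. For the upper bound one needs a confidence interval that is valid at a random sample size. We show that the obstacle can be avoided in both cases by \emph{fixing the number of pulls first} and then letting time run.

\subsection{Main Contributions}

\textit{(1) Lower bound.} We fix a number $j$ and ask how long a policy waits before its $(j+1)$st pull of an arm. This depends on only $j$ rewards of that arm, so the change of measure is non-adaptive. The sum $\sum_t e^{-bH_{k,t}}$ then arises from the tail-sum formula for the expected wait. The proof needs no KL divergence, chain rule, testing inequality or convex minimization, and it uses $K$ instances in place of $K^2$.

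\textit{(2) Upper bound.} We replace the virtual time index and the two threshold sequences of GM by one observation: $te^{-bH_{k,t}}\le\sum_{s\le t}e^{-bH_{k,s}}$. Our proof also closes a gap. GM apply a fixed-sample tail bound at a random sample size. A plain union bound repairs this only for $c>4$, and the usual repair for $c>2$ is a peeling argument with a maximal inequality. We cover every $c>2$ by summing a geometric series.

\textit{(3) Other policies.} The same viewpoint gives short analyses of Thompson sampling (\S\ref{sec:ts}) and of the 2-UCBs policy (\S\ref{sec:unknown}). The proof of the main theorem, which is Appendix~\ref{app:main}, does not depend on them.

\subsection{Related Work}

\noindent\textbf{Bandits with Auxiliary Data.} \citet{SJ12} analyze UCB when all auxiliary data are available at the outset, and \citet{CL24} obtain tight bounds when such data may be biased. \citet{DGP18} treat free observations that arrive at a constant rate, using KL arguments and the monotonicity of regret in the horizon for their lower bounds. Arbitrary arrival processes were introduced in \citet{GM18} and GM. The model, the policies and the log-sum-exp rate are theirs, and we know of no other proof at this level of generality.

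\medskip\noindent\textbf{Lower Bound Techniques.} Truncating the number of pulls by Markov's inequality and changing measure on the truncated sample is the original method of \citet{LR85}. Finite-time analyses have largely replaced it by KL arguments; see \citet{GMS19}. We return to it, apply it at all times with a single truncation level, and sum. Our Gaussian instances are among those of GM, who follow \citet{BPR13}.

\medskip\noindent\textbf{Upper Bound Techniques.} The comparison of indices for UCB1 is due to \citet{ACF02}. Drawing all rewards in advance, and adding slack to a confidence interval so that a union bound over sample sizes converges, are standard devices; see \citet[\S4.6 and Chapter 8]{LS20}. Appendix~\ref{app:more} also uses the comparison of selection probabilities of \citet{AG13} and peeling as in \citet{GC11}. We reprove what we use.

\section{Problem Formulation}\label{sec:model}

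There are $K\ge2$ arms and $T\ge1$ periods. Rewards of arm $k$ have mean $\mu_k$ and are $\sigma^2$-sub-Gaussian. Here $W$ is called $v$-sub-Gaussian if $\E e^{\lambda(W-\E W)}\le e^{\lambda^2v/2}$ for all real $\lambda$. Markov's inequality then gives
\begin{equation}\label{eq:tail}
\Prob\{W-\E W\ge u\}\le e^{-u^2/(2v)},\qquad u\ge0,
\end{equation}
and likewise for the lower tail. The best arm $k^*$ has mean $\mu^*$, and $\Delta_k=\mu^*-\mu_k$.

\medskip\noindent\textbf{Information Arrival Process.} Fix any matrix $\bH=(h_{k,t})$ of nonnegative integers. Just before period $t$, the decision maker receives $h_{k,t}$ auxiliary observations on arm $k$. Until \S\ref{sec:unknown}, a known mapping turns each of them into a $\hs^2$-sub-Gaussian variable with mean $\mu_k$, and we identify the observation with its image. All rewards and auxiliary observations are independent. For $b\ge0$ put
\[
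H_{k,t}=\sum_{s=1}^t h_{k,s},\qquad S_k(b)=\sum_{t=1}^Te^{-bH_{k,t}}.
\]
The terms of $S_k(b)$ are nonincreasing, so
\begin{equation}\label{eq:mono}
\log t-bH_{k,t}\le\log S_k(b),\qquad 1\le t\le T.
\end{equation}

\noindent\textbf{Policies and Performance.} A policy selects an arm $\pi_t$ from the data received so far and an independent random seed. Let $N_k$ be the total number of pulls of arm $k$. The regret on an instance is $\cR^\pi=\sum_k\Delta_k\E N_k$. We write $\cR^\pi_\cS$ for its supremum over the class $\cS$ of instances with $0<\Delta\le\Delta_k\le\bar\Delta$ for all $k\ne k^*$. We take $\bar\Delta\ge2\Delta$, so that $\cS$ contains the Gaussian instances used by GM.

\medskip\noindent\textbf{Fixing the Number of Pulls.} We draw all data in advance. The $i$th pull of arm $k$ reveals $X_{k,i}$, and its $i$th auxiliary observation is $Y_{k,i}$. This does not change the law of the experiment. The weighted mean of arm $k$ in period $t$, if it has been pulled $j$ times, is
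\begin{equation}\label{eq:mean}
\bar X_{k,t}(j)=\frac{1}{j+w_{k,t}}\Big(\sum_{i\le j}X_{k,i}+\frac{\sigma^2}{\hs^2}\sum_{i\le H_{k,t}}Y_{k,i}\Big),
\qquad w_{k,t}=\frac{\sigma^2}{\hs^2}H_{k,t}.
\end{equation}
For fixed $j$ and $t$ with $j+w_{k,t}>0$, it has mean $\mu_k$ and is $\sigma^2/(j+w_{k,t})$-sub-Gaussian.

\section{Impact of Waiting Times on Achievable Performance}

The first half of the main theorem applies to every policy, including those that know $\bH$.

\begin{theorem}[Lower bound for all policies]\label{thm:lower}
For every $T$, $\bH$ and policy $\pi$,
\[
\cR^\pi_\cS\ge\frac{\sigma^2}{28\Delta}\sum_{k=1}^K\log\left(\frac{\Delta^2}{\sigma^2K}\sum_{t=1}^T\exp\Big(-\frac{2\Delta^2}{\hs^2}H_{k,t}\Big)\right).
\]
\end{theorem}

\noindent This is Theorem 1 of GM, which asserts such a bound with constants depending only on $\sigma$ and $\hs$. The two constants inside the logarithm are the ones GM compute. Their computation gives a better numerical factor in front, which we recover in Appendix~\ref{app:const}.

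\medskip\noindent\textbf{Key Ideas in the Proof.} Suppose arm $k$ is suboptimal, and let $j$ be four times its expected number of pulls. With probability at least $3/4$, the policy has made at most $j$ pulls by time $t$. With probability at least $1/2$, the first $j$ rewards and $H_{k,t}$ auxiliary observations together look at least as good as expected. So both happen with probability at least $1/4$. Making arm $k$ optimal reduces this probability by a factor of at most $e^{aj+bH_{k,t}}$, for suitable $a$ and $b$. The policy then waits at least $e^{-aj}S_k(b)/4$ periods on average for pull number $j+1$, and all but $j$ of these periods incur regret.

\section{Adapting to the Information Arrival Process}

\subsection{Analysis of UCB}

The aUCB1 policy pulls arm $t$ in period $t\le K$. In each later period it pulls an arm that maximizes
\[
\bar X_{k,t}(j)+\rho_{k,t}(j),\qquad \rho_{k,t}(j)=\sqrt{\frac{c\sigma^2\log t}{j+w_{k,t}}},
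\]
where $j$ is the number of earlier pulls of arm $k$.

\begin{theorem}[Near optimality of aUCB1]\label{thm:ucb}
Let $\pi$ be aUCB1 with $c>2$, and let $\zeta=\sum_{t\ge1}t^{-c/2}$. For every $T$, $\bH$ and instance in $\cS$,
\[
\cR^\pi\le\frac{(32c+256\zeta)\sigma^2}{\Delta}\sum_{k=1}^K\log\left(1+\sum_{t=1}^T\exp\Big(-\frac{\Delta^2}{16c\hs^2}H_{k,t}\Big)\right)+\sum_{k=1}^K\Delta_k.
\]
\end{theorem}

\noindent This implies Theorem 2 of GM. The $1$ in the logarithm is their term $t=0$, and their factor $\Delta^{-2}$ follows from $\Delta^{-1}\le\bar\Delta\Delta^{-2}$. (As in GM, $c$ and $\bar\Delta$ are treated as fixed.)

\begin{remark}[Minimax complexity]
Theorems~\ref{thm:lower} and~\ref{thm:ucb} place $\inf_\pi\cR^\pi_\cS$ between two expressions of the form $(\sigma^2/\Delta)\sum_k\log S_k(b)$, with $b$ of order $\Delta^2/\hs^2$. As in GM, the two agree up to constant factors in front and in $b$, and up to additive terms bounded uniformly in $T$ and $\bH$.
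\end{remark}

\noindent\textbf{Key Ideas in the Proof.} We count the periods in which the selected arm has gap at least $x$. Widening each confidence interval by $x/4$ makes its failure probability decay geometrically in $j$, so we can sum over all $j$. When no interval fails, such a pull requires $j\le(16c\sigma^2/x^2)(\log t-bH_{k,t})$, and \eqref{eq:mono} bounds the right side uniformly in $t$. Integrating over $x$ gives the regret.

\subsection{Analysis of Thompson Sampling}\label{sec:ts}

The aTS policy draws independent samples $\theta_{k,t}\sim\mathcal N\big(\bar X_{k,t}(j),\,c\sigma^2/(j+w_{k,t}+1)\big)$ and pulls the arm with the largest one. The mean is set to $0$ for an arm with no data. Theorem 3 of GM states a log-sum-exp bound for every $c>0$, but some restriction on $c$ is necessary.

\begin{prop}[Insufficient posterior variance]\label{prop:ts}
If $0<c<2$, there is a two-armed instance with $\bH=0$ on which the regret of aTS grows at least as a positive power of $T$.
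\end{prop}

\noindent This kind of failure is known for policies tuned to too small a variance; see \citet{FG21}. For larger $c$ the bound of GM holds.

\begin{theorem}[Near optimality of aTS]\label{thm:ts}
Let $\pi$ be aTS with $c>c_0:=1+\max\{1,\hs^2/\sigma^2\}$. For every $T$, $\bH$ and instance in $\cS$ with means in $[-B,B]$,
\[
\cR^\pi\le\sum_{k\ne k^*}\left[\frac{16(1+c)\sigma^2}{\Delta}\log\left(1+S_k\Big(\frac{\Delta^2}{8(1+c)\hs^2}\Big)\right)+C\big(1+\Delta^{-3}\big)\right],
\]
where $C$ depends only on $c$, $\sigma$, $\hs$ and $B$.
\end{theorem}

\noindent\textbf{Key Ideas in the Proof.} Fix $j$. By a union bound over $t$, pull number $j+1$ is caused by a high sample with probability at most $\min\{1,e^{-\gamma j}S_k(b)\}$, for suitable $\gamma$ and $b$. Summing over $j$ gives the logarithm. The remaining pulls are charged to the optimal arm.

\section{Auxiliary Information with Unknown Mappings}\label{sec:unknown}

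Now let the $Y_{k,i}$ be $\hs^2$-sub-Gaussian with mean $y_k\ge0$. Suppose that $\mu_k=\alpha_ky_k$ for an unknown $\alpha_k\in[0,\ua]$, where $\ua>0$ is known. After pulling each arm once, the 2-UCBs policy of GM maximizes the smaller of two indices. The \emph{plain} index is the aUCB1 index computed without auxiliary data. The \emph{pooled} index is the aUCB1 index computed with $\ua Y_{k,i}$ and $\ua\hs$ in place of $Y_{k,i}$ and $\hs$.

\begin{theorem}[A single bound for 2-UCBs]\label{thm:two}
Let $\pi$ be 2-UCBs with $c>2$, and let $\delta_k=\max\{\mu^*-\ua y_k,0\}$. For every $T$, $\bH$ and $k\ne k^*$,
\[
\E N_k\le\frac{8c\sigma^2}{\Delta_k^2}\log\left(1+S_k\Big(\frac{\delta_k^2}{8c\ua^2\hs^2}\Big)\right)+C,
\]
where $C$ depends only on $c$.
\end{theorem}

\noindent This covers the three regimes in Theorem 6 of GM. When $\delta_k$ is positive but small relative to $\Delta_k$, their log-sum-exp bound has the factor $\delta_k^{-2}$, and they leave its improvement open. Theorem~\ref{thm:two} has $\Delta_k^{-2}$ throughout. For data that all arrive at the outset, compare \citet{CL24}.

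\medskip\noindent\textbf{Key Ideas in the Proof.} A pull of arm $k$ requires both of its indices to be high. The plain index limits the number of earlier pulls, and the pooled index limits the number of auxiliary observations. We add the two inequalities and apply \eqref{eq:mono}.

\section{Concluding Remarks}

\noindent\textbf{Summary and Implications.} Once the number of pulls is fixed, the data on an arm form a sample of deterministic size, and both minimax bounds follow from elementary estimates. The proof also explains the rate. If an optimal arm is set aside after $j$ pulls, the expected wait for the next pull is at least of order $e^{-aj}S_k(b)$. Keeping this wait short takes about $a^{-1}\log S_k(b)$ pulls.

\medskip\noindent\textbf{Avenues for Future Research.} Our argument needs $\bH$ to be exogenous, and does not apply as it stands to arrivals that react to past decisions. We also make no claim about aTS when $2\le c\le c_0$.

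\appendix

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{Step 1 (Instances).} Put $a=2\Delta^2/\sigma^2$, $b=2\Delta^2/\hs^2$, $S_k=S_k(b)$ and $r=\cR^\pi_\cS/\Delta$. Label the arms so that $S_1$ is smallest. Let rewards and auxiliary observations be normal, with variances $\sigma^2$ and $\hs^2$. Under $P$, arm $1$ has mean $0$ and all other arms have mean $-\Delta$. For $k\ge2$, obtain $Q_k$ from $P$ by raising the mean of arm $k$ to $\Delta$. Each suboptimal pull costs at least $\Delta$, so
\begin{equation}\label{eq:budget}
\sum_{k\ge2}\E_PN_k\le r,\qquad \E_{Q_k}[T-N_k]\le r.
\end{equation}

\paragraph{Step 2 (The waiting time).} Fix $k\ge2$ and let $j_k=\lfloor4\E_PN_k\rfloor$. Let $A_t$ be the event that arm $k$ is pulled at most $j_k$ times in periods $1,\dots,t$. By Markov's inequality, $P(A_t)\ge3/4$.

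To decide whether $A_t$ occurs, run the policy through period $t$, stopping early if it asks for reward number $j_k+1$ of arm $k$. Thus $A_t$ depends on the data of arm $k$ only through its first $j_k$ rewards and first $H_{k,t}$ auxiliary observations. The other arms and the seed have the same law under $P$ and $Q_k$. Hence $Q_k(A_t)=\E_P[e^{\ell}\ind_{A_t}]$, where
\[
\ell=\frac{2\Delta}{\sigma^2}\sum_{i\le j_k}X_{k,i}+\frac{2\Delta}{\hs^2}\sum_{i\le H_{k,t}}Y_{k,i}
\]
is the log-likelihood ratio of these observations. Under $P$, $\ell$ is symmetric about its mean $-aj_k-bH_{k,t}$, so it is at least this mean with probability at least $1/2$. The intersection of that event with $A_t$ has probability at least $1/4$, and therefore
\[
Q_k(A_t)\ge\tfrac14e^{-aj_k-bH_{k,t}}.
\]
Among the periods $t$ for which $A_t$ occurs, at most $j_k$ are pulls of arm $k$. So $\sum_t\ind_{A_t}\le j_k+T-N_k$. Taking expectations under $Q_k$ and using \eqref{eq:budget},
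\begin{equation}\label{eq:wait}
S_k\le4(j_k+r)e^{aj_k}.
\end{equation}

\paragraph{Step 3 (Summing over arms).} Multiply \eqref{eq:wait} by $a/(2K)$ and use $2y\le e^y$ with $y=a(j_k+r)/K$. Since $\sum_{k\ge2}j_k\le4r$ and $K\ge2$,
\[
\sum_{k\ge2}\log\frac{\Delta^2S_k}{\sigma^2K}\le a\sum_{k\ge2}\Big(j_k+\frac{j_k+r}{K}\Big)\le7ar=\frac{14\Delta}{\sigma^2}\,\cR^\pi_\cS.
\]
The omitted term $k=1$ is the smallest, so the left side is at least $(K-1)/K$ times the sum over all arms. If that sum is nonnegative, the theorem follows from $(K-1)/K\ge1/2$. Otherwise it is trivial. \qed

\subsection{Proof of Theorem \ref{thm:ucb}}

Put $b=\Delta^2/(16c\hs^2)$, $S_k=S_k(b)$ and $\Lambda=\sum_k\log(1+S_k)$. Let $M(x)$ be the number of periods $t>K$ with $\Delta_{\pi_t}\ge x$. Fix $x\ge\Delta$.

\paragraph{Step 1 (Bad periods).} Call period $t$ \emph{bad} if $|\bar X_{k,t}(j)-\mu_k|\ge\rho_{k,t}(j)+x/4$ for some arm $k$ and some integer $j\ge1$. By \eqref{eq:tail} and $(\rho+x/4)^2\ge\rho^2+x^2/16$,
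\[
\Prob\{t\text{ is bad}\}\le\sum_k\sum_{j\ge1}2t^{-c/2}\exp\Big(-\frac{(j+w_{k,t})x^2}{32\sigma^2}\Big)\le\frac{64\sigma^2}{x^2}\,t^{-c/2}\sum_ke^{-bH_{k,t}}.
\]
The last step uses $\sum_{j\ge1}e^{-uj}\le1/u$ and $x^2/(32\hs^2)\ge b$. Since $e^{-bH_{k,t}}\le\min\{1,S_k\}\le2\log(1+S_k)$, the expected number of bad periods is at most $128\zeta\sigma^2\Lambda/x^2$.

\paragraph{Step 2 (Other periods).} Suppose that $t>K$ is not bad, and that the policy pulls an arm $k$ with $\Delta_k\ge x$ and $j\ge1$ earlier pulls. The index of $k^*$ is at least $\mu^*-x/4$, and the index of $k$ is at most $\mu_k+2\rho_{k,t}(j)+x/4$. Hence $\rho_{k,t}(j)\ge x/4$. Rearranging and using \eqref{eq:mono},
\[
j\le\frac{16c\sigma^2}{x^2}\log t-w_{k,t}\le\frac{16c\sigma^2}{x^2}\big(\log t-bH_{k,t}\big)\le\frac{16c\sigma^2}{x^2}\log(1+S_k).
\]
Different pulls of an arm have different values of $j$, so there are at most $16c\sigma^2\Lambda/x^2$ such periods in total.

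\paragraph{Step 3 (Integrating over gaps).} We have shown that $\E M(x)\le(16c+128\zeta)\sigma^2\Lambda/x^2$ for $x\ge\Delta$. Also $M(x)=M(\Delta)$ for $0<x\le\Delta$. The first $K$ periods cost at most $\sum_k\Delta_k$, and the remaining periods cost
\[
\int_0^\infty\E M(x)\,dx\le(16c+128\zeta)\sigma^2\Lambda\int_0^\infty\frac{dx}{\max\{x,\Delta\}^2}=\frac{(32c+256\zeta)\sigma^2\Lambda}{\Delta}.
\]
This proves the theorem. \qed

\section{Additional Analysis}\label{app:more}

\subsection{Proof of Proposition \ref{prop:ts}}

Let $\sigma=1$, let arm $1$ have law $\mathcal N(1,1)$, and let arm $2$ always pay $0$. Fix $c'\in(c,2)$ and put $x=\sqrt{c'\log T}$. With probability $T^{-c'/2-o(1)}$, arm $1$ is pulled in period $1$ and pays less than $-x$. Condition on such a reward.

If arm $1$ has not been pulled again before period $t\ge2$, then $\theta_{1,t}-\theta_{2,t}$ is normal with mean below $-x$ and variance $c/2+c/(t-1)$. By \eqref{eq:tail}, arm $1$ is then pulled with probability at most $T^{-\eta_t}$, where $\eta_t=c'/(c+2c/(t-1))$. The $\eta_t$ are positive and tend to $c'/c>1$, so $\sum_{t=2}^TT^{-\eta_t}\to0$. With conditional probability $1-o(1)$, arm $1$ is therefore never pulled again. The regret is at least $T^{1-c'/2-o(1)}$. \qed

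\subsection{Proof of Theorem \ref{thm:ts}}

Fix $k\ne k^*$, and put $z=\mu^*-\Delta_k/2$ and $\gamma=\Delta_k^2/(8(1+c)\sigma^2)$. Draw in advance one standard normal variable for each arm and period, so that the sample $\theta_{k,t}(j)$ is defined for every pull count $j$. A sample based on $j$ rewards and $h$ auxiliary observations, with $n=j+h\sigma^2/\hs^2>0$, is unbiased and $(1+c)\sigma^2/n$-sub-Gaussian. For arms $k$ and $k^*$, it thus falls on the wrong side of $z$ with probability at most $e^{-\gamma n}$. Below, $C$ denotes constants depending only on $c,\sigma,\hs,B$.

\paragraph{Step 1 (Pulls with a sample of at least $z$).} Let $S=\sum_te^{-\gamma w_{k,t}}$. For $j\ge1$, pull number $j+1$ of arm $k$ is of this kind only if $\theta_{k,t}(j)\ge z$ for some $t$. The expected number of such pulls is therefore at most
\[
1+\sum_{j\ge1}\min\{1,Se^{-\gamma j}\}\le1+\int_0^\infty\frac{2Se^{-\gamma u}}{1+Se^{-\gamma u}}\,du=1+\frac2\gamma\log(1+S).
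\]

\paragraph{Step 2 (Other pulls).} At any other pull of arm $k$, all samples are below $z$. Given the history, let $p_t$ be the probability that $\theta_{k^*,t}\ge z$, and $q_t$ the probability that all other samples are below $z$. All samples are below $z$ with probability $(1-p_t)q_t$, while $k^*$ is pulled with probability at least $p_tq_t$. So the expected number of these pulls is at most
\begin{equation}\label{eq:odds}
\E\sum_t\frac{1-p_t}{p_t}\ind\{\pi_t=k^*\}\le\sum_{j,h\ge0}\E\,\frac{1-p(j,h)}{p(j,h)}.
\end{equation}
Here $p(j,h)$ is the value of $p_t$ computed from the first $j$ rewards and $h$ auxiliary observations of $k^*$. The inequality holds because different pulls of $k^*$ have different $j$.

The term $j=h=0$ is at most $C$, since $z\le B$. In any other term, $(n+1)/n\le c_0$. Let $\bar X$ be the weighted mean in that term, so that $\xi=(\mu^*-\bar X)\sqrt n/\sigma$ is centered and $1$-sub-Gaussian. Put $\beta=\sqrt{c_0/c}<1$, fix $s\in(1,1/\beta)$, and let $G$ be an independent standard normal variable. Since $z\le\mu^*$,
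\[
p:=p(j,h)\ge\Prob\{G\ge\beta|\xi|\mid\xi\}\ge C^{-1}e^{-s\beta^2\xi^2/2}.
\]
Moreover $\E e^{s^2\beta^2\xi^2/2}=\E e^{s\beta\xi G}\le\E e^{s^2\beta^2G^2/2}<\infty$, so $\E p^{-s}\le C$. As $0\le1-p\le1$ and $\E[1-p]\le e^{-\gamma n}$, H\"older's inequality gives $\E[(1-p)/p]\le Ce^{-(1-1/s)\gamma n}$. Summing the two geometric series bounds \eqref{eq:odds} by $C(1+\Delta_k^{-4})$.

Add the two steps, multiply by $\Delta_k\in[\Delta,2B]$, and sum over $k$. \qed

\subsection{Proof of Theorem \ref{thm:two}}\label{app:two}

\paragraph{Step 1 (Confidence intervals).} Here we use peeling, in order to keep the additive constant free of the gaps. Fix $t\ge2$ and an estimator of the form \eqref{eq:mean}, with auxiliary weight $w\ge0$. Let $W_j$ be $j+w$ times the deviation of the estimator from its expectation at count $j$. The sequence $W_j$ has independent centered increments, and $W_j$ is $\sigma^2(j+w)$-sub-Gaussian.

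Put $q=\sqrt{c/2}>1$. Doob's maximal inequality applied to $e^{\pm\lambda W_j}$, with $\lambda$ optimized as in \eqref{eq:tail}, gives for each integer $i\ge0$
\[
\Prob\Big\{|W_j|\ge\sqrt{c\sigma^2(q^i+w)\log t}\ \text{ for some }q^i\le j<q^{i+1}\Big\}\le2\exp\Big(-\frac{c(q^i+w)\log t}{2(q^{i+1}+w)}\Big)\le2t^{-q}.
\]
So, except with probability $2(1+\log_qt)t^{-q}$, the estimator is within its confidence radius of its expectation for all $1\le j\le t$. These probabilities are summable in $t$. Apply this to both estimators of both $k$ and $k^*$. The expected number of exceptional periods is bounded by a constant depending only on $c$.

\paragraph{Step 2 (Adding two constraints).} The pooled estimator of any arm $i$ has expectation in $[\mu_i,\ua y_i]$. In a non-exceptional period $t>K$, both indices of $k^*$ are therefore at least $\mu^*$. If arm $k$ is pulled after $j\ge1$ earlier pulls, both of its indices are at least $\mu^*$ as well. With $w=\sigma^2H_{k,t}/(\ua\hs)^2$, the plain and pooled indices give
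\[
\Delta_k^2\,j\le4c\sigma^2\log t\qquad\text{and}\qquad\delta_k^2\,w\le\delta_k^2(j+w)\le4c\sigma^2\log t.
\]
Adding them, $j\le(8c\sigma^2/\Delta_k^2)(\log t-bH_{k,t})$ with $b=\delta_k^2/(8c\ua^2\hs^2)$. By \eqref{eq:mono}, there are at most $(8c\sigma^2/\Delta_k^2)\log(1+S_k(b))$ such pulls. The first pull and the exceptional periods account for $C$. \qed

\subsection{Numerical Constants}\label{app:const}

The statements in GM leave their constants unspecified. For completeness, we show how to recover the leading factors computed in their proofs. This takes tools that Appendix~\ref{app:main} avoids.

\medskip\noindent\textbf{Lower Bound.} In Step 2 of Appendix~\ref{app:lower}, follow GM and use the likelihood ratio $L_t$ of all data observed before decision $t$. Wald's identity gives $\E_P\log L_t\ge-a\E_PN_k-bH_{k,t}$. Since $\E_P[1+L_t]=2$, two applications of Jensen's inequality give
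\[
P\{\pi_t=k\}+Q_k\{\pi_t\ne k\}\ge\E_P\frac{L_t}{1+L_t}\ge\tfrac12e^{-a\E_PN_k-bH_{k,t}}.
\]
Summing over $t$ replaces \eqref{eq:wait} by $S_k\le4re^{a\E_PN_k}$. Step 3 then has $2ar$ in place of $7ar$, which yields their factor $\sigma^2(K-1)/(4K\Delta)$.

\medskip\noindent\textbf{Upper Bound.} Apply Step 1 of Appendix~\ref{app:two} to aUCB1. A non-exceptional pull of $k\ne k^*$ in a period $t>K$ requires $\Delta_k^2(j+w_{k,t})\le4c\sigma^2\log t$. By \eqref{eq:mono},
\[
\E N_k\le\frac{4c\sigma^2}{\Delta_k^2}\log\left(1+S_k\Big(\frac{\Delta_k^2}{4c\hs^2}\Big)\right)+C,
\]
where $C$ depends only on $c$.

\end{document}
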